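\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\oo}{\mathrel{\circ\!\!-\!\!\circ}}
\newcommand{\oa}{\mathrel{\circ\!\!\to}}
\newcommand{\ob}{\mathrel{\circ\!\!-\!\!\bullet}}
\newcommand{\ba}{\mathrel{\bullet\!\!\to}}
\DeclareMathOperator{\Chg}{Chg}
\DeclareMathOperator{\cov}{cover}
\DeclareMathOperator{\OPT}{OPT}

\title{Complete Causal Explanation with Nearly Optimal Use of an Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
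We study how to identify a maximal ancestral graph (MAG) within its Markov equivalence class by asking an expert about edge marks. Computing all consequences of an expert's statements is NP-hard. Nevertheless, for every essential ancestral graph on $n$ nodes, we give a randomized polynomial-time strategy that always finds the true MAG and whose expected cost is $O(\log^3 n)$ times the optimal worst-case cost. First, we describe the equivalence class by transitivity on triangles and constraints on pairs of marks. Second, we show that it suffices to propose an expected $O(\log^3 n)$ MAGs and to ask only about those marks of each that can be changed individually. This gives the guarantee for yes/no questions and for questions about whole nodes, under arbitrary costs. With one more logarithm it covers any family of questions that reveal sets of marks. Finally, we show that the optimal cost itself is NP-hard to approximate within $n^{1-\varepsilon}$, and that no strategy can compete with the cheapest certificate of each individual MAG.
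\end{abstract}

\section{Introduction}

We consider the task of singling out one maximal ancestral graph (MAG) from its Markov equivalence class by questioning an expert. A MAG describes the causal relations among observed variables when other variables are hidden \citep{rs02}. On an edge between $A$ and $B$, a tail at $A$ says that $A$ is a cause of $B$, and an arrowhead at $A$ says that it is not. Conditional independences determine only the essential ancestral graph $\G$, also called the partial ancestral graph, in which the undetermined marks are circles \citep{z08}. Throughout, there is no selection bias.

For instance, let $\G$ be the path $X_1\oo\cdots\oo X_n$. It has $2n-2$ circles and represents $2n-1$ MAGs. Binary search finds the true one with about $\log_2 n$ questions of the form ``does $A$ cause $B$?''. Now let $\G$ be the star with edges $X_1\oo X_i$, $i\ge2$. It also has $2n-2$ circles and represents $2n-1$ MAGs. But if $X_1$ causes every leaf, then $n-1$ questions are needed, since any one edge could be bidirected. So neither the number of circles nor the size of the class tells us how much work the expert must do. We would like one efficient strategy that is close to optimal for every $\G$.

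Without hidden variables, the rules of \citet{m95} derive all consequences of an expert's statements. With hidden variables, complete rules are known for tiered and for local knowledge \citep{a20,w23}. \citet{vp24} study knowledge about arbitrary edge marks. They find new rules, prove completeness in several settings, and leave the general case open. \citet{wz26} have since shown that complete orientation is NP-hard, even when the expert supplies one arrowhead. Thus it is hard just to tell whether a question has already been answered. \citet{w23} and \citet{ds26} propose ways to select questions in this setting, but we know of no earlier approximation guarantee for general essential ancestral graphs.

More is known for directed acyclic graphs (DAGs). \citet{c22} show that verifying a DAG amounts to orienting its covered edges, and that adaptive search with single-node interventions costs $O(\log n)$ times as much. \citet{cs23} show that this fails when nodes have unequal costs. They obtain polylogarithmic guarantees relative to the largest verification cost in the class, and we use a benchmark of that kind. General halving methods \citep{h95,ek17} lose a factor that grows with the logarithm of the class size, which can be of order $n^2$ for MAGs.

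We prove that, for every $\G$ and every way of pricing questions about marks, the optimal worst-case cost is within a factor $O(\log^3 n)$ of a simple lower bound. The bound is the largest cost of ruling out all MAGs that differ from some member of the class in a single mark. Our strategy avoids the hardness of orientation by choosing the order of its questions. It proceeds like merge sort, and every inference it needs is an instance of 2-SAT.

Section~\ref{s:pre} fixes notation, and Section~\ref{s:class} describes the equivalence class by short clauses. Section~\ref{s:main} states the main results, Theorems~\ref{t:rounds} and~\ref{t:cost}. Section~\ref{s:alg} presents the algorithm. Section~\ref{s:lim} rules out three natural strengthenings, and Section~\ref{s:disc} discusses what remains open. Full proofs are in the supplement.

\section{Preliminaries}\label{s:pre}

The published results that we use are stated in Supplement~\ref{a:old}.

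\textbf{Nodes and marks.} Graphs are simple and have node set $\mb V$, where $|\mb V|=n\ge2$. Each end of an edge carries a tail, an arrowhead or a circle, and $\bullet$ stands for any of these. A \emph{mixed graph} has only edges $\to$ and $\leftrightarrow$. Node $A$ is an \emph{ancestor} of $B$, and $B$ a \emph{descendant} of $A$, if $A=B$ or a directed path leads from $A$ to $B$.

\textbf{Paths.} An interior node of a path is a \emph{collider} if both of its marks on the path are arrowheads. Three consecutive nodes are \emph{unshielded} if the outer two are nonadjacent. A \emph{collider path} has at least one interior node, and all its interior nodes are colliders. A \emph{subsequence} of a path keeps both endpoints and may be the whole path. A collider path is \emph{minimal} if its endpoints are nonadjacent and no proper subsequence is a collider path. A path $\langle U,Q_1,\dots,Q_k,W\rangle$, $k\ge2$, is \emph{discriminating} for $Q_k$ if $U$ and $W$ are nonadjacent and $Q_1,\dots,Q_{k-1}$ are colliders and parents of $W$. An \emph{inducing path} is a collider path with nonadjacent endpoints on which every node is an ancestor of an endpoint.

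\textbf{MAGs and essential ancestral graphs.} A mixed graph is \emph{ancestral} if $B\ba A$ implies that $A$ is not an ancestor of $B$. A \emph{MAG} is an ancestral graph without inducing paths. MAGs with the same m-separations are \emph{Markov equivalent}. The \emph{essential ancestral graph} $\G$ of a class $[\G]$ shows the marks common to all members and has circles elsewhere. The true MAG is a fixed, unknown $\M^*\in[\G]$.

\textbf{Orientations.} An \emph{orientation} of $\G$ replaces each circle by a tail or an arrowhead. For adjacent $A,B$, the Boolean variable $t_{AB}$ is true if their edge has a tail at $A$. In a MAG, $t_{AB}$ means $A\to B$.

\textbf{Circle components and canonical MAGs.} A \emph{circle component} is a connected component of the graph of $\oo$ edges. We write $\omega$ for the size of the largest clique in a circle component, and set $\omega=2$ if there is no $\oo$ edge. A \emph{canonical MAG} is obtained by turning each $\oa$ into $\to$ and each circle component into a DAG without unshielded colliders. It belongs to $[\G]$.

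\textbf{2-CNF formulas.} A \emph{2-CNF} is a conjunction of clauses with at most two literals. Its \emph{implication digraph} has arcs $\neg\ell\Rightarrow\ell'$ and $\neg\ell'\Rightarrow\ell$ for each clause $\ell\vee\ell'$ on two distinct variables. We call the formula \emph{acyclic} if this digraph is acyclic. Adding unit clauses preserves this property. A variable is \emph{free} if it takes both values among the solutions. It is \emph{changeable} in a solution if negating it alone gives another solution. A solution and the free variables can be found in polynomial time.

\section{Describing the Markov Equivalence Class by Clauses}\label{s:class}

The usual criteria for Markov equivalence involve long paths. Once $\G$ is known, constraints on at most three marks suffice.

\begin{definition}[Linked nodes]
For distinct nonadjacent $U,W$, let $\mb S(U,W)$ be the set of their common neighbors $Q$ such that $\G$ contains neither $U\ba Q$ nor $W\ba Q$. Nodes $A,C\in\mb S(U,W)$ are \emph{linked} if they are equal, adjacent, or joined by a collider path of $\G$ that lies in $\mb S(U,W)$.
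\end{definition}

\begin{theorem}\label{t:clauses}
An orientation of $\G$ belongs to $[\G]$ if and only if it satisfies the following clauses:
\begin{enumerate}
\item[\rm(E)] $\neg t_{AB}\vee\neg t_{BA}$, for all adjacent $A,B$;
\item[\rm(T)] $\neg t_{AB}\vee\neg t_{BC}\vee t_{AC}$, for all pairwise adjacent $A,B,C$;
\item[\rm(L)] $t_{AU}\vee t_{CW}$, for all distinct nonadjacent $U,W$ and all linked $A,C\in\mb S(U,W)$.
\end{enumerate}
\end{theorem}

These $O(n^4)$ clauses can be listed in polynomial time by graph search. The three cases of (L) are symmetric relatives of the rules R1, R11 and R4 in \citet{vp24}. Those authors also observed that ancestrality can be checked on triangles, and our proof builds on their analysis of minimal collider paths. What matters below is that only (T) involves three marks, and that these lie on the three edges of a triangle.

\section{Expert Queries and Changeable Marks}\label{s:main}

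\begin{definition}[Query model]
A \emph{query} is a set of mark positions with a nonnegative cost. Its answer gives the marks of $\M^*$ at those positions. A \emph{query model} is a family of queries that together contain every circle of $\G$. For a set $F$ of circles, $\cov(F)$ is the least total cost of queries that together contain $F$.
\end{definition}

A \emph{strategy} chooses queries adaptively, possibly at random, and must always output $\M^*$. Its \emph{worst-case cost} is its largest expected cost over $\M^*\in[\G]$. Let $\OPT(\G)$ be the infimum of this quantity over all strategies, with no limit on computation.

\begin{definition}[Changeable marks]
A mark of $\M\in[\G]$ is \emph{changeable} if changing it alone gives another member of $[\G]$. Let $\Chg(\M)$ be the set of positions of such marks, and let
\[
\Delta(\G)=\max_{\M\in[\G]}\cov(\Chg(\M)).
\]
\end{definition}

Changeable marks were characterized by \citet{t05} and \citet{zs05}, and they play the role of covered edges. Every strategy must ask about all changeable marks of $\M^*$, so $\OPT(\G)\ge\Delta(\G)$. Our main theorem says that the changeable marks of a few MAGs are all that one needs to ask about.

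\begin{theorem}\label{t:rounds}
Let $\G$ be any essential ancestral graph. Algorithm~\ref{alg:main} runs in polynomial time and always outputs $\M^*$. In each round it proposes a MAG $\M\in[\G]$ and asks only about marks in $\Chg(\M)$. For every $\M^*\in[\G]$, the expected number of rounds is $O(\log^2 n\,\log\omega)$.
\end{theorem}

The algorithm does not depend on the query model. It therefore gives a guarantee for all models at once, with an absolute constant in the $O(\cdot)$.

\begin{theorem}\label{t:cost}
For every essential ancestral graph and every query model,
\[
\Delta(\G)\le\OPT(\G)\le O(\log^2 n\,\log\omega)\,\Delta(\G).
\]
Moreover, a polynomial-time strategy has worst-case cost $O(\alpha\log^2 n\,\log\omega)\,\Delta(\G)$, where for arbitrary rational costs
\begin{enumerate}[label=(\roman*)]
\item $\alpha=1$ if the queries are the single marks;
\item $\alpha=1$ if each node has one query, consisting of the marks at that node;
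\item $\alpha=2$ if each node has one query, consisting of both marks of every incident edge;
\item $\alpha=O(\log n)$ for any explicitly listed query model.
\end{enumerate}
\end{theorem}

Model (i) corresponds to the orientation knowledge of \citet{vp24}, and model (ii) to the local knowledge of \citet{w23}. Model (iii) is the analogue of a single-node intervention in a DAG. An expert may also know about causal relations between nonadjacent variables. Our strategy remains nearly optimal against strategies that ask about those.

\begin{proposition}\label{p:anc}
\begin{enumerate}[label=(\roman*)]
\item A strategy that may ask ``is $A$ an ancestor of $B$?'' for any $A,B$, at unit cost, has worst-case cost at least $\frac15\max_{\M\in[\G]}|\Chg(\M)|$.
\item A strategy whose query at a node returns all its descendants has worst-case cost at least $\Delta(\G)$, computed in model (ii) with the same node costs.
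\end{enumerate}
\end{proposition}

\section{Eliciting Orientation Knowledge}\label{s:alg}

\subsection{Searching the Solutions of a 2-CNF}

The basic step finds an unknown solution of an acyclic 2-CNF. This generalizes the search for an ideal of a partial order \citep{ls85}. Our queries must be the changeable variables of a single solution, and each batch must remove a constant fraction of the free variables.

\begin{lemma}\label{l:half}
Let $\Phi$ be a satisfiable acyclic 2-CNF with $m\ge1$ free variables. One can compute in polynomial time a list of $4m$ solutions with the following property. Let $s^*$ be any solution, and draw $s$ uniformly from the list. If the changeable variables of $s$ are fixed to their values in $s^*$, then at most $3m/4$ variables remain free in expectation.
\end{lemma}

We call such an $s$ a \emph{draw} from $\Phi$. The list is built by online gradient descent \citep{zi03}.

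\subsection{Merging}

\begin{definition}[Merge instance]\label{d:merge}
A \emph{merge instance} consists of a canonical MAG $\N$ and a partition of $\mb V$ into \emph{blocks}. Each block is divided into an \emph{upper} and a possibly empty \emph{lower half}. An edge between the halves of a block is \emph{crossing}, and it has an \emph{upper} and a \emph{lower mark}.

The \emph{formula} of the instance is obtained from (E), (T) and (L) by two substitutions. Marks between blocks receive their values in $\N$, and known marks within blocks receive their true values. The instance is \emph{admissible} if
\begin{enumerate}[label=(\alph*)]
\item all marks on edges within a half are known;
\item the orientation that agrees with $\M^*$ within blocks and with $\N$ between blocks is in $[\G]$;
\item every clause (L) that retains two variables involves only upper marks.
\end{enumerate}
\end{definition}

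Non-circle marks of $\G$ always count as known. The marks taken from $\N$ may be false, and may even contradict earlier answers. They serve only to complete a proposal to a member of $[\G]$.

\begin{lemma}\label{l:merge}
The formula of an admissible merge instance is an acyclic 2-CNF, and the true marks satisfy it. Each solution describes a MAG in $[\G]$, and its changeable variables are changeable marks of that MAG.
\end{lemma}

Hence Algorithm~\ref{alg:merge} determines the marks of all crossing edges, in all blocks at once.

\begin{algorithm}[ht]
\caption{merge}\label{alg:merge}
\begin{algorithmic}[1]
\Require An admissible merge instance with formula $\Phi$.
\While{$\Phi$ has a free variable}
\State Draw $s$ from $\Phi$ and propose the MAG that it describes
\State Ask for the true values of the changeable variables of $s$, and add them to $\Phi$ as unit clauses
\EndWhile
\State Record the unique solution of $\Phi$ as known
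\end{algorithmic}
\end{algorithm}

If a causal order is available, we can merge intervals of that order. To find one we must first orient the circle components.

\subsection{Circle Components}

Let $\Psi$ be the following 2-CNF on the marks of $\oo$ edges. It contains their clauses (E). It also contains $t_{AU}\vee t_{CW}$ whenever $U,W,A,C$ lie in one circle component, $U\ne W$ are nonadjacent, and $A,C$ are common neighbors of $U$ and $W$, possibly equal. A solution of $\Psi$ need not be a MAG, since (T) is omitted. However, its changeable variables lie in subgraphs that can be learned by merging.

\begin{lemma}\label{l:circle}
The formula $\Psi$ is acyclic, and the true marks satisfy it. From any solution $s$ one can compute in polynomial time a canonical MAG $\N_s$ and a rooted forest on $\mb V$ such that
\begin{enumerate}[label=(\roman*)]
\item each tree lies in a circle component, and two of its nodes are adjacent in $\G$ exactly when one lies above the other;
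\item every changeable variable of $s$ belongs to an edge between two nodes of one tree;
\item in $\N_s$, edges within a tree point downward, and all nodes of a tree have the same parents outside that tree.
\end{enumerate}
\end{lemma}

Give roots depth $0$. By (i), all depths are less than $\omega$. The \emph{forest instance of level $j$} uses $\N_s$. Its blocks are the subtrees left after cutting above each node whose depth is a multiple of $2^j$. A node is in the upper half if its depth modulo $2^j$ is less than $2^{j-1}$.

Given a canonical MAG $\N$ and a topological order of it, the \emph{interval instance of level $j$} has as blocks the consecutive intervals of length $2^j$, the last possibly shorter. The first $2^{j-1}$ nodes of a block, or all of them if there are fewer, form its upper half.

\begin{algorithm}[ht]
\caption{elicitMAG}\label{alg:main}
\begin{algorithmic}[1]
\Require An essential ancestral graph $\G$ and an expert who knows $\M^*\in[\G]$.
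\While{$\Psi$ has a free variable}
\State Draw $s$ from $\Psi$ and compute $\N_s$ and the forest of Lemma~\ref{l:circle}
\State For $j=1,\dots,\lceil\log_2\omega\rceil$, run \texttt{merge} on the forest instance of level $j$
\State Add all known marks of $\oo$ edges to $\Psi$ as unit clauses
\EndWhile
\State Record the unique solution of $\Psi$ as known
\State Compute a canonical MAG $\N$ whose arrowheads all occur in $\M^*$ (Lemma~\ref{l:can})
\State Record these arrowheads as known, and fix a topological order of $\N$
\State For $j=1,\dots,\lceil\log_2 n\rceil$, run \texttt{merge} on the interval instance of level $j$
\State \Return the graph of known marks
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:adm}
Every merge instance used by Algorithm~\ref{alg:main} is admissible.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{t:rounds}]
By Lemmas~\ref{l:half}, \ref{l:merge} and~\ref{l:adm}, each merge takes $O(\log n)$ expected rounds. One pass of the while loop makes $O(\log\omega)$ merges and learns all changeable variables of $s$. By Lemma~\ref{l:half} again, there are $O(\log n)$ passes in expectation. The final $O(\log n)$ merges determine the remaining marks. Details are in Supplement~\ref{a:alg}.
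\end{proof}

\section{Limits of Elicitation}\label{s:lim}

One might hope for a constant factor in Theorem~\ref{t:cost}, for a guarantee relative to the true MAG, or for a way to estimate the cost in advance. The next result addresses these in turn. All costs are $1$.

\begin{theorem}\label{t:lim}
\begin{enumerate}[label=(\roman*)]
\item For single-mark queries, the path $X_1\oo\cdots\oo X_n$ has $\Delta(\G)=2$ and $\OPT(\G)\ge\log_2(2n-1)$.
\item For each $m\ge4$ there is an essential ancestral graph on $2m$ nodes, and a set of its MAGs, with the following properties. Each of these MAGs is determined by one query in model (iii) of Theorem~\ref{t:cost}, and by $m$ single-mark queries. Yet every strategy needs, on one of them, an expected $\Omega(m)$ queries in the first model and $\Omega(m^2)$ in the second.
\item For single-mark queries and any fixed $\varepsilon>0$, it is NP-hard to approximate $\OPT(\G)$ or $\Delta(\G)$ within a factor $n^{1-\varepsilon}$.
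\end{enumerate}
\end{theorem}

By part (ii), the guarantee of \citet{c22} has no analogue in these models, even with equal costs. Part (iii) is compatible with Theorem~\ref{t:cost} because running the strategy does not require finding the MAG on which it is most expensive.

\section{Discussion}\label{s:disc}

An analyst who may choose the questions can reach a complete causal explanation in polynomial time, in few rounds, and at nearly the least possible worst-case cost. No condition on the essential ancestral graph is needed. The algorithm never computes all consequences of the answers so far, so it may ask about a mark that is already implied. Such questions are included in the bound.

We have not determined the exact gap between $\OPT(\G)$ and $\Delta(\G)$. In the worst case it lies between $\Omega(\log n)$ and $O(\log^3 n)$. We also do not know whether randomization is necessary.

Our results assume that $\G$ and the expert are correct and that there is no selection bias. The benchmark concerns the whole class $[\G]$, not a restriction of it by knowledge supplied in advance. Finally, interventional distributions can reveal more than marks or descendant sets, and we do not claim optimality against strategies that use this additional information.

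\appendix
\bigskip
\begin{center}\Large Supplement\end{center}

\section{Existing Results}\label{a:old}

\begin{lemma}[Theorem 2.1 of \citealp{zzl05}]\label{l:zhao}
Two MAGs are Markov equivalent if and only if they have the same skeleton and the same minimal collider paths.
\end{lemma}

In particular, a minimal collider path of any member of $[\G]$ is a collider path in $\G$.

\begin{lemma}[Lemma A.1 of \citealp{z08}]\label{l:bal}
If $A\ba B\ob C$ is in $\G$, then $A\ba C$ is in $\G$. If moreover $A\to B$, then the edge between $A$ and $C$ is not bidirected.
\end{lemma}

\begin{lemma}[Lemmas 4.1 and B.7 and Theorem 2 of \citealp{z08}]\label{l:chordal}
Each circle component is chordal and is an induced subgraph of $\G$. Every canonical MAG belongs to $[\G]$.
\end{lemma}

\begin{lemma}[Lemma 3 of \citealp{vp24}, for mixed graphs]\label{l:vp}
Let $Q$ be an interior node of a minimal collider path $p$ in an ancestral mixed graph. Then $Q$ is the middle of an unshielded triple on $p$, or some subpath of $p$, read in one of the two directions, is discriminating for $Q$.
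\end{lemma}

\begin{lemma}[\citealp{w65}]\label{l:wolk}
A finite connected undirected graph with no induced path or cycle on four nodes has a node adjacent to all others.
\end{lemma}

\section{Auxiliary Results}

\begin{lemma}\label{l:can}
\begin{enumerate}[label=(\roman*)]
\item In a canonical MAG, all nodes of a circle component have the same parents outside that component.
\item Let $\M$ be an ancestral orientation of $\G$ with no unshielded collider within a circle component. From its marks on $\oo$ edges one can compute a canonical MAG whose arrowheads all occur in $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A\oo B$, and let $P\to A$ or $P\oa A$ be in $\G$. Lemma~\ref{l:bal} gives $P\ba B$, and it excludes $P\leftrightarrow B$ if $P\to A$. If $P\oa A$, then $P\leftrightarrow B$ would give $B\ba A$ by the same lemma. So $P\to B$ in every canonical MAG.

(ii) Direct each circle component along a topological order of its directed edges in $\M$. Every arrowhead so created occurs in $\M$, so no unshielded collider arises.
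\end{proof}

\begin{lemma}\label{l:equiv}
Let $\N$ be a MAG, and let $\M$ be an ancestral graph with the same skeleton that has all arrowheads of $\N$. Suppose that every collider path of $\M$ with nonadjacent endpoints has a subsequence that is a collider path of $\N$. Then $\M$ is a MAG that is Markov equivalent to $\N$.
\end{lemma}

\begin{proof}
Every directed edge of $\M$ is in $\N$. An inducing path of $\M$ would therefore have a subsequence that is an inducing path of $\N$. So $\M$ is a MAG. In either graph, each collider path with nonadjacent endpoints has a subsequence that is a collider path of the other graph. Hence the minimal collider paths agree, and Lemma~\ref{l:zhao} applies.
\end{proof}

\section{Supplement to Section~\ref{s:class}}

\begin{lemma}\label{l:conflict}
Let $\langle U,Q_1,\dots,Q_k,W\rangle$, $k\ge1$, be a path in $\G$ with nonadjacent endpoints on which $Q_2,\dots,Q_{k-1}$ are colliders. Suppose that each $Q_i$ is adjacent to $W$, and that $W\ba Q_i$ is in $\G$ for no $i$. If $k\ge2$, suppose also that $Q_1$ is a collider on the path in $\G$ or that $Q_2$ is adjacent to $U$. Then no member of $[\G]$ contains both $U\ba Q_1$ and $W\ba Q_k$.
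\end{lemma}

\begin{proof}
Suppose $\M\in[\G]$ contains both. If $k\ge2$ and $Q_1\to Q_2$ is in $\M$, then $Q_2$ is adjacent to $U$, and $U\ba Q_2$ by ancestrality. In that case delete $Q_1$. Likewise, if $k\ge2$ and $Q_k\to Q_{k-1}$ is in $\M$, then $W\ba Q_{k-1}$, and we delete $Q_k$. For $k=2$ at most one deletion occurs.

What remains is a collider path of $\M$. It has a minimal collider subsequence, which is a collider path in $\G$ by Lemma~\ref{l:zhao}. So $W\ba Q_i$ is in $\G$ for some $i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clauses}]
A member of $[\G]$ satisfies (E) and (T) because it is an ancestral mixed graph, and (L) by Lemma~\ref{l:conflict}. Conversely, let the orientation $\M$ satisfy all clauses. By (E) it is a mixed graph.

\emph{Step 1: $\M$ is ancestral.} Otherwise take a shortest path $X_1\to\dots\to X_k$ with $X_k\ba X_1$. By (T), $k\ge4$. The cycle has no chord, since a chord between $X_i$ and $X_j$, $i<j$, gives a shorter example whichever mark it has at $X_i$. So all triples on the cycle are unshielded. The nodes $X_1,\dots,X_{k-1}$ are non-colliders on it in $\M$, and hence, by Lemma~\ref{l:zhao}, in every member of $[\G]$. Some member contains $X_k\ba X_1$, because $\M$ is an orientation of $\G$. That member must then contain $X_1\to X_2$, $X_2\to X_3$, and so on up to $X_k$. This contradicts its ancestrality.

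\emph{Step 2: there is no bad path.} Call a collider path of $\M$ with nonadjacent endpoints \emph{bad} if no subsequence of it is a collider path in $\G$. Suppose $p=\langle U,Q_1,\dots,Q_k,W\rangle$ is a shortest bad path. Then $p$ is a minimal collider path of $\M$.

If $k=1$, then at least one mark of $p$ at $Q_1$ is a circle in $\G$. By Lemma~\ref{l:bal} both are. So $\M$ violates (L) with $A=C=Q_1$. Assume from now on that $k\ge2$.

Let $Q$ be any interior node of $p$ that is not a collider on $p$ in $\G$. The triple around $Q$ is not unshielded, as it would be a shorter bad path. By Lemma~\ref{l:vp}, a subpath $q=\langle\dots,P,Q,R\rangle$ of $p$ or of its reverse is discriminating for $Q$ in $\M$. If $R\ba Q$ were in $\G$, we would have $Q\ob P$, and Lemma~\ref{l:bal} would give $R\ba P$. This contradicts $P\to R$ in $\M$. Thus $Q\ob R$ is in $\G$. All other interior nodes of $q$ are parents of $R$ in $\M$, so $q$ is bad. Therefore $q$ is all of $p$.

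It follows that $Q_2,\dots,Q_{k-1}$ are colliders in $\G$. By symmetry we may assume that $Q_k$ is not. Then $Q_k\ob W$ is in $\G$, and $Q_i\to W$ is in $\M$ for all $i<k$. If $Q_1$ were a collider in $\G$, then by Lemma~\ref{l:conflict} no member would contain $W\ba Q_k$, contradicting the circle. So $Q_1$ is not a collider in $\G$ either. Hence $Q_1\ob U$ is in $\G$, and $Q_i\to U$ is in $\M$ for all $i>1$. All $Q_i$ thus lie in $\mb S(U,W)$, and $Q_1,Q_k$ are linked. So $\M$ violates (L), a contradiction.

\emph{Step 3.} By Step 2, $\M$ has no unshielded collider within a circle component. Take $\N$ from Lemma~\ref{l:can}(ii). Collider paths of $\G$ are collider paths of $\N$, so Step 2 and Lemma~\ref{l:equiv} give $\M\in[\G]$.
\end{proof}

\section{Supplement to Section~\ref{s:main}}

Theorem~\ref{t:rounds} is proved in Supplement~\ref{a:alg}.

\begin{proof}[Proof of Theorem~\ref{t:cost}]
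Suppose a run on $\M^*$ ends without revealing some mark in $\Chg(\M^*)$. The same run then occurs for the MAG with that mark changed, and its output is wrong. Hence every run costs at least $\cov(\Chg(\M^*))$, which gives the lower bound.

In each round of Algorithm~\ref{alg:main}, the requested set $F$ lies in $\Chg(\M)$ for some $\M\in[\G]$. So $\cov(F)\le\Delta(\G)$, and buying an optimal cover in each round gives the upper bound. In models (i) and (ii) each mark lies in exactly one query, so an optimal cover is immediate. In model (iii) we use the standard 2-approximation for weighted vertex cover. In model (iv) we use greedy weighted set cover on at most $n^2$ elements \citep[see][for both]{v01}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:anc}]
Let $\M_1,\M_2\in[\G]$ differ only in that $A\to B$ in $\M_1$ is $A\leftrightarrow B$ in $\M_2$. Every parent of $A$ is adjacent to $B$, since the unshielded colliders agree, and so is a parent of $B$ by (T). Therefore $A$ is the only node whose descendants differ in the two graphs. Part (ii) now follows as in the previous proof.

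For (i), let $\M\in[\G]$ have $k_1$ changeable tails and $k_2$ changeable arrowheads. Changing the tail of $A\to B$ alters the answer for a pair $(X,Y)$ only if $X=A$, $Y$ is a descendant of $A$, and all directed paths from $A$ to $Y$ begin with this edge. So each question detects at most one of the $k_1$ changes, and $k_1$ questions are needed when $\M^*=\M$.

Each changeable arrowhead lies on a bidirected edge. By considering a random subset of $\mb V$, we find a set $\mb X$ such that at least $k_2/4$ of them are at a node of $\mb X$, on an edge whose other end is outside $\mb X$. Turn any subset of these into tails. Clauses (E) and (L) still hold. The two premises $t_{AB},t_{BC}$ of a clause (T) cannot both be new, so its conclusion holds by changeability. By Theorem~\ref{t:clauses}, $|[\G]|\ge2^{k_2/4}$. The entropy bound then requires $k_2/4$ yes/no questions on average over $[\G]$. Finally, $\max(k_1,k_2/4)\ge(k_1+k_2)/5$.
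\end{proof}

\section{Supplement to Section~\ref{s:alg}}\label{a:alg}

\subsection{Searching and Merging}

\begin{proof}[Proof of Lemma~\ref{l:half}]
Fix the non-free variables at their values. Every clause containing one of them is then satisfied, since otherwise it would force a free variable. The remaining clauses each have two free variables.

For $z\in\mathbb R^m$, write $z(x)=z_x$ and $z(\neg x)=-z_x$. Define the convex cone
\[
K=\{z: z(\ell)\le z(\ell')\text{ for every arc }\ell\Rightarrow\ell'\}.
\]
With true encoded as $1$ and false as $-1$, the solutions are the points of $K\cap\{-1,1\}^m$. Fix a solution $s^0$. For $z\in K$, let $\rho(z)$ be the vector of signs of $z$, with zeros replaced by the entries of $s^0$. This is the sign vector of $z+\epsilon s^0\in K$ for small $\epsilon>0$. As the sign function is odd and monotone, $\rho(z)$ is a solution.

Given a solution $s$, call a true literal a \emph{source} if no true literal has an arc into it. The variable of a source $\ell$ is changeable, because in each clause $\ell\vee\ell'$ the literal $\ell'$ must be true. By acyclicity, each true literal is reachable from a source, possibly itself. Assign each variable to one source from which its true literal is reachable. Let $w_y$ be the fraction of variables assigned to the true literal of $y$, and define $g(s)\in\mathbb R^m$ by $g(s)_y=w_ys_y$. Then $\|g(s)\|_2\le1$.

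If a source is true in $s^*$, fixing it forces every variable assigned to it. So the fraction of variables that cease to be free is at least
\begin{equation}\label{e:frac}
\sum_{y:\,s_y=s^*_y}w_y=\frac{1+\langle g(s),s^*\rangle}{2}.
\end{equation}

Set $z^1=0$. For $i=1,\dots,4m$, let $s^i=\rho(z^i)$ and $g^i=g(s^i)$, and let $z^{i+1}$ be the Euclidean projection of $z^i-g^i$ onto $K$. The list is $s^1,\dots,s^{4m}$, and it does not depend on $s^*$. By construction $\langle g^i,z^i\rangle\ge0$. Since $2s^*\in K$, projection does not increase the distance to $2s^*$. Thus
\[
\|z^{i+1}-2s^*\|^2\le\|z^i-g^i-2s^*\|^2\le\|z^i-2s^*\|^2+4\langle g^i,s^*\rangle+1.
\]
Summing over $i$ and using $\|2s^*\|^2=4m$ gives $\sum_i\langle g^i,s^*\rangle\ge-2m$. The average of \eqref{e:frac} over the list is therefore at least $1/4$.

Each projection is a convex quadratic program and can be computed exactly in polynomial time \citep{k80}. It equals the orthogonal projection onto the subspace defined by its tight constraints, so each coordinate is zero or a signed average of at most $m$ input coordinates. Hence the denominators of $z^i$ divide $m(m!)^i$. Also $\|z^i\|\le i$, so all numbers have polynomial length.
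\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:merge}]
By (a), all variables lie on crossing edges. These edges form a bipartite graph, so each clause (T) retains at most two variables, and the formula is a 2-CNF. By Theorem~\ref{t:clauses}, each solution together with the substituted marks is a member of $[\G]$. This gives the claim about changeable variables. By (b), the true marks are a solution.

For acyclicity, rank the literals as follows:
\[
\text{1: lower tails},\qquad\text{2: upper arrowheads},\qquad\text{3: upper tails},\qquad\text{4: lower arrowheads}.
\]
Let $\sigma$ number the nodes in a topological order of $\M^*$, and call the signed difference $\sigma(B)-\sigma(A)$ the \emph{span} of $t_{AB}$.

A clause (E) gives arcs from rank 1 to rank 2 and from rank 3 to rank 4. By (c), a clause (L) gives only arcs from rank 2 to rank 3. Now suppose that $\neg t_{AB}\vee\neg t_{BC}\vee t_{AC}$ retains two variables and is not already satisfied. Then $A,B,C$ lie in one block, and two of them share a half.
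\begin{itemize}
\item If $A,C$ share a half, the clause is $\neg t_{AB}\vee\neg t_{BC}$. It has one upper and one lower mark, so it gives the same kinds of arcs as (E).
\item If $A,B$ share a half, then $A\to B$ is in $\M^*$ and the clause is $t_{BC}\Rightarrow t_{AC}$.
\item If $B,C$ share a half, then $B\to C$ is in $\M^*$ and the clause is $t_{AB}\Rightarrow t_{AC}$.
\end{itemize}
In the last two cases the displayed arc preserves rank and strictly increases span. So no arc decreases rank. Arcs within ranks 1 and 3 increase span, and arcs within ranks 2 and 4 decrease it. Hence there is no directed cycle.
\end{proof}

\subsection{Circle Components}

\begin{proof}[Proof of Lemma~\ref{l:circle}]
In a chordal graph, the common neighbors of two nonadjacent nodes form a clique. By Lemma~\ref{l:chordal}, every clause of $\Psi$ is therefore among (E) and (L). So every member of $[\G]$ satisfies $\Psi$.

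A cycle of implications would consist of steps $\neg t_{AU}\Rightarrow t_{CW}\Rightarrow\neg t_{WC}$, each leading from an arrowhead at $A$ to an arrowhead at $W$. Take a member of $[\G]$ that satisfies one literal of the cycle, and hence all of them. At each step, the clause $t_{AU}\vee t_{AW}$ gives $A\to W$. This produces a directed cycle in a MAG. Thus $\Psi$ is acyclic.

Fix a solution $s$ and work within one circle component. Write $U\rhd A$ if $s$ puts an arrowhead at $A$ on the edge between $U$ and $A$. Write $C\leadsto W$ if there are $U$ and $A$ such that $U\ne W$ are nonadjacent, $A$ and $C$ are common neighbors of $U$ and $W$, and $U\rhd A$. We then say that $(U,A)$ is a \emph{witness} and that the edge between $C$ and $W$ is \emph{forced}. The same pair witnesses $A\leadsto W$.

If $C\leadsto W$, then $s$ has a tail at $C$ and an arrowhead at $W$, and neither mark is changeable. In particular, no edge is forced in both directions.

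\emph{Claim 1: if $X\leadsto Y$ and the edge between $Y$ and $Z$ is unforced, then $X\leadsto Z$.}
Let $(U,A)$ witness $X\leadsto Y$. Then $Z\notin\{X,A,U\}$, and both $X\rhd Y$ and $A\rhd Y$ hold. If $Z$ were nonadjacent to $X$ or to $A$, we would have $Y\leadsto Z$. If $Z$ were adjacent to $U$, we would have $Z\leadsto Y$. Hence $(U,A)$ witnesses $X\leadsto Z$.

\emph{Claim 2: the relation $\leadsto$ has no directed cycle.}
A shortest cycle has no forced chord. By Claim 1 it has no unforced chord either. By chordality it is a triangle $X\leadsto Y\leadsto Z\leadsto X$. Let $(U,A)$ witness $X\leadsto Y$. Then $U\ne Z$, and $U$ is nonadjacent to $Z$, since otherwise $Z\leadsto Y$. In particular $A\ne Z$.

If $A$ is adjacent to $Z$, then $U\rhd A$ and $Z\rhd X$ violate a clause for the pair $U,Z$. Otherwise $A\ne X$, and $A$ is adjacent to $X$ because both are common neighbors of $U$ and $Y$. Then $A\rhd Y$ and $Z\rhd X$ violate a clause for the pair $A,Z$. This proves the claim.

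Call the connected components of the graph of unforced edges \emph{parts}. Isolated nodes count as parts. By Claim 1, the set $\{X:X\leadsto Y\}$ is the same for all $Y$ in a part. It contains no node of that part, since $X\leadsto X$ is impossible. It is a clique, by the clauses with $A=C$.

All edges within a part are thus unforced. A part has no induced path $\langle W,X,Y,Z\rangle$: by (E) and symmetry we may assume $X\rhd Y$, and then $Y\leadsto Z$. It has no induced four-cycle, by chordality. By Lemma~\ref{l:wolk} it has a node adjacent to all its other nodes. Make this node the root, and recurse on the components that remain after deleting it. The resulting trees satisfy (i). They satisfy (ii) because changeable variables lie on unforced edges.

Direct forced edges along $\leadsto$, and direct edges within a part downward. By Claim 1, a directed cycle would yield a cycle of $\leadsto$, so there is none. Within the component, the parents of $Y$ are the clique $\{X:X\leadsto Y\}$ and the nodes above $Y$. Together they form a clique, so there is no unshielded collider. Doing this in all components defines a canonical MAG $\N_s$. Property (iii) follows from Claim 1 and Lemma~\ref{l:can}(i).
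\end{proof}

\subsection{Admissibility and the Main Result}

\begin{proof}[Proof of Lemma~\ref{l:adm}]
We use induction on the calls of \texttt{merge}. By Lemma~\ref{l:merge}, earlier calls have correctly determined all marks within their blocks. In both kinds of instance, an edge within a half at level $j>1$ lies within a block at level $j-1$. At level $1$ there are no such edges. This gives (a).

\emph{Forest instances.} Write $\N=\N_s$. By Lemma~\ref{l:circle}, all nodes of a block have the same parents in $\N$ outside the block. These are the outside parents of the tree and the nodes above the top node of the block. Order the blocks by their first nodes in a topological order of $\N$, and let $\beta(A)$ be the position of the block of $A$. If $A\to B$ joins two blocks in $\N$, then $A$ is a parent of every node in the block of $B$. Hence $\beta(A)<\beta(B)$.

Let $\M'$ be any orientation of $\G$ that agrees with $\N$ between blocks. We claim that the nodes of any clause violated by $\M'$ lie in one block. For (E) this is clear.

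For (T), let $A,B,C$ be pairwise adjacent and not all in one block, and let $t_{AB}$ and $t_{BC}$ hold in $\M'$. Then $\beta(A)\le\beta(B)\le\beta(C)$, so $\beta(A)<\beta(C)$. We show that $A\to C$ is in $\N$. If the three blocks are distinct, this holds because $\N$ satisfies (T). If $B,C$ share a block, it holds because they have the same outside parents. If $A,B$ share a block, then $B\to C$ is in $\N$, and the only alternative to $A\to C$ is $A\leftrightarrow C$. That edge would be in $\G$, and $C\leftrightarrow A\oo B$ would give $C\ba B$ by Lemma~\ref{l:bal}, a contradiction.

For (L), let $A,C\in\mb S(U,W)$, and let $t_{AU}$ and $t_{CW}$ be false in $\M'$. No edge between $\{A,C\}$ and $\{U,W\}$ is bidirected in $\N$. So either $U,A$ share a block or $U\to A$ is in $\N$. In both cases $\beta(U)\le\beta(A)$. Suppose that $\beta(W)<\beta(A)$, so that $W\to A$ is in $\N$. In the first case $W$ is also a parent of $U$, although they are nonadjacent. In the second case $U\to A\leftarrow W$ is an unshielded collider, contradicting $A\in\mb S(U,W)$. Therefore $\beta(U)\le\beta(A)\le\beta(W)$. By symmetry $\beta(W)\le\beta(C)\le\beta(U)$, which proves the claim.

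Since $\M^*$ satisfies all clauses, the claim and Theorem~\ref{t:clauses} give (b). A clause (L) that retains two variables is violated by some $\M'$, so its nodes $U,W,A,C$ lie in one tree. Neither of $U,W$ lies above the other. Their common neighbors $A,C$ must therefore lie above both, and so $t_{AU},t_{CW}$ are upper marks. This gives (c).

\emph{Interval instances.} The lower mark of a crossing edge is an arrowhead in $\N$ and so is known. This gives (c). Let $\M'$ be the orientation described in (b). It has all arrowheads of $\N$, so it satisfies (E). It has only arrowheads of $\M^*$, so it satisfies (L).

For (T), suppose $A\to B\to C$ is in $\M'$ with $A,C$ adjacent. This path is also in $\N$. If $A,C$ lie in one interval, so does $B$, and $A\to C$ is inherited from $\M^*$. Otherwise it is inherited from $\N$. Theorem~\ref{t:clauses} now gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rounds}]
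By Lemmas~\ref{l:merge}, \ref{l:circle} and~\ref{l:adm}, every formula used is an acyclic 2-CNF satisfied by the true marks. So every mark recorded as known is correct. The last interval instance has the single block $\mb V$, and hence the output is $\M^*$. Questions are asked only within \texttt{merge}, where they concern changeable marks of a member of $[\G]$.

Consider repeated draws from a formula with at most $n^2$ variables. Suppose that after each draw at least its changeable variables are fixed to their true values. By Lemma~\ref{l:half}, the expected number of free variables after $r$ draws is at most $(3/4)^rn^2$. The expected number of draws is therefore at most
\[
\sum_{r\ge0}\min\{1,(3/4)^rn^2\}\le L:=\log_{4/3}(n^2)+5.
\]
This bounds the expected number of rounds in each call of \texttt{merge}, conditionally on everything before that call.

It also bounds the expected number of passes of the while loop in Algorithm~\ref{alg:main}. Indeed, the blocks of the last forest instance are whole trees, so by Lemma~\ref{l:circle}(ii) a pass determines all changeable variables of its draw. The expected total number of rounds is thus at most
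\[
L^2\lceil\log_2\omega\rceil+L\lceil\log_2 n\rceil=O(\log^2 n\,\log\omega).
\]
Finally, every draw has a source, and so leads to fixing at least one free variable. Each while loop therefore makes at most $n^2$ passes, and the running time is polynomial.
\end{proof}

\section{Supplement to Section~\ref{s:lim}}

\begin{proof}[Proof of Theorem~\ref{t:lim}]
(i) In each member, the edges point away from one node or from one bidirected edge. These $2n-1$ MAGs form a path under single mark changes, so $\Delta(\G)=2$. The bound on $\OPT(\G)$ is the entropy bound.

(ii) Let $\M_0$ consist of a bidirected cycle on $A_1,\dots,A_m$, further nodes $B_1,\dots,B_m$, and all edges $A_i\to B_j$. It has no collider path between two $B$-nodes, and the $A$-nodes have no parents. So it is a MAG. Let $\G$ be its essential ancestral graph. For $T\subseteq\{1,\dots,m\}$, obtain $\M_{j,T}$ by making the edges between $B_j$ and $\{A_i:i\in T\}$ bidirected.

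In $\M_{j,T}$ there is still no collider path between two $B$-nodes. A collider path between nonadjacent $A_i,A_k$ either stays in the cycle or has a subsequence $\langle A_i,B_l,A_k\rangle$. So $\M_{j,T}\in[\G]$ by Lemma~\ref{l:equiv}. Conversely, every arrowhead of $\M_0$ belongs to an unshielded collider and so is in $\G$. Bidirected edges at two different $B$-nodes would create a collider path between them. Thus the graphs $\M_{j,T}$ are all the members.

It follows that $\M_{j,\{i\}}$ is determined by the query at $B_j$, and also by the $m$ marks $t_{A_kB_j}$. Now choose $(i,j)$ uniformly, and fix the random bits of a strategy. Until $t_{A_iB_j}$ is revealed, all answers agree with $\M_0$, and the strategy cannot stop. A query in model (iii) reveals $m$ of the $m^2$ circles, and a single-mark query reveals at most one. So with probability at least $1/2$, the strategy needs more than $\lfloor m/2\rfloor$ or $\lfloor m^2/2\rfloor$ queries, respectively. Averaging over the random bits proves the claim.

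(iii) It is NP-hard to approximate the clique number $\kappa$ of a graph on $r$ nodes within $r^{1-\varepsilon}$, for every $\varepsilon>0$ \citep{zu07}. Given such a graph, replace each node by two nonadjacent twins. The resulting graph $\Gamma$ has clique number $\kappa$ and a node set $\mb W$ of size $m=2r$.

Let $\M_0$ contain $\Gamma$ with bidirected edges, further nodes $A,Z_1,Z_2,V_1,\dots,V_m$, and the edges
\[
V_l\to A,\qquad V_l\to W,\qquad A\to W,\qquad Z_h\leftrightarrow V_l,\qquad Z_h\leftrightarrow W
\]
for all $l$, $h$ and $W\in\mb W$. This graph is ancestral. An inducing path in an ancestral graph has at least two interior nodes, so it contains a bidirected edge between two nodes that have children. There is no such edge, and hence $\M_0$ is a MAG. Let $\G$ be its essential ancestral graph.

Every arrowhead of $\M_0$ belongs to an unshielded collider. Its endpoints can be taken to be two twins, two $V$-nodes, the pair $Z_1,Z_2$, or the pair $A,Z_1$. The unshielded non-collider $Z_1\leftrightarrow V_l\to A$ shows that $V_l\to A$ is in $\G$. A member is therefore specified by the sets
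\[
\mb K=\{W\in\mb W:A\leftrightarrow W\},\qquad\mb K_l=\{W\in\mb W:V_l\leftrightarrow W\}.
\]
The set $\mb K$ is a clique, since no new unshielded collider is allowed. By (T), each $\mb K_l$ is contained in $\mb K$.

Conversely, any such sets give an ancestral graph. We check Lemma~\ref{l:equiv} for a collider path $p$ of this graph with nonadjacent endpoints.
\begin{itemize}
\item If the endpoints are two $V$-nodes or the two $Z$-nodes, keep only the first interior node.
\item If they are $A$ and $Z_h$, keep only the node next to $A$, which lies in $\mb W$.
\item If both lie in $\mb W$ and $p$ contains a $Z$-node, keep only that node.
\item Otherwise both lie in $\mb W$, and each node of $p$ outside $\mb W$ has both of its path neighbors in the clique $\mb K$. Delete all nodes outside $\mb W$.
\end{itemize}
Each case leaves a collider path of $\M_0$, so all such sets occur. In particular, $\G$ is $\M_0$ with circles in place of the tails of edges into $\mb W$.

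If $\mb K$ is a largest clique, all $m\kappa$ marks $t_{V_lW}$ with $W\in\mb K$ are changeable. On the other hand, $m$ questions determine $\mb K$, and at most $m\kappa$ more determine the sets $\mb K_l$. Hence
\[
m\kappa\le\Delta(\G)\le\OPT(\G)\le2m\kappa.
\]
Since $n=4r+3$, an $n^{1-\varepsilon}$-approximation of either quantity would approximate $\kappa$ within $r^{1-\varepsilon/2}$ for all large $r$.
\end{proof}

\end{document}
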